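# CVaR Minimization in Ergodic Finite State Markov Decision Processes with Discount Near One: Stationarity and Optimal Actions

Claude

*Autonomous unpublished manuscript*

**Abstract**

A finite discounted Markov decision process always has a deterministic, history-dependent policy that minimizes conditional value-at-risk (CVaR). We study what this policy does, and what its memory is worth, when the discount factor $\beta$ is near one. Suppose that all transition probabilities are positive and there are at least three states. Then, for almost every reward function, we identify the exactly optimal actions at every level. They are those of finitely many explicit stationary policies, selected by the remaining budget, except in finitely many budget windows of width $o(1/(1-\beta))$. At each fixed level, the risk-neutral stationary policy loses only $\exp\{-(I_++o(1))/(1-\beta)\}$, and we determine the exact exponent $I_+\in(0,\infty]$. This policy also stochastically dominates every policy up to an exponentially small error. For weakly communicating models with arbitrary rewards, one deterministic stationary policy has a loss bounded in $\beta$ at each level.

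**Keywords:** Markov decision processes, conditional value-at-risk, deterministic policy, stationary policy, vanishing discount, large deviations

## 1 Introduction and Notation

Yang [21] proved by compactness and convexity that CVaR of the discounted reward in a finite Markov decision process (MDP) is minimized by a deterministic policy, which may use the whole history. Bäuerle and Ott [3] showed that the current state and one real variable, the remaining budget, suffice. See [2] for spectral risk measures and [16] for recent algorithms. In these results the optimal action is given implicitly, by a dynamic program on a continuum of states. Exponential utility has a simpler theory [9, 10, 4], and its optimal policies have been proposed as approximations for CVaR [8, 14]. The closest earlier work on our asymptotic regime is that of Laušmanová [12]. Using martingales and Skorokhod embedding, she showed that the average-optimal control gives the stochastically smallest discounted cost in the vanishing discount limit.

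We strengthen the existence theorem of [21] for ergodic models with discount factor near one.

- Under a regularity condition, one deterministic *stationary* policy, independent of the discount factor, level and initial law, is optimal up to an exponentially small error divided by the tail probability. In generic irreducible models we find the exact exponent, and the tail probability at which this policy ceases to be nearly optimal (Theorem 2.1).
- For positive transition probabilities, at least three states and almost every reward, the *exactly* optimal actions are those of the long-run exponential utility problem, except near finitely many budgets. The risk parameter is an explicit function of the budget (Theorem 2.2 and Corollary 2.1).
- In weakly communicating models, a deterministic stationary policy has bounded error at each level, for every reward (Theorem 3.1).
- Under the hypotheses of Theorem 2.1, asymptotic stochastic dominance holds at an exponential rate, again with the exact exponent in the generic irreducible case (Theorem 3.2).

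The tools are the spectral and saddle-point methods of precise large deviations [11, 7], and a maximum principle in the spirit of Choquet and Deny [5].

Let $(S,A,q,r)$ be an MDP with finite state and action sets, transition probabilities $q_{ij}(a)$ and rewards $r(i,a)$. Write $X_t,\Delta_t$ for the state and action at time $t$, and $\nu$ for the initial law. Let $\Pi$ be the set of randomized history-dependent policies and $\mathbb F$ the set of deterministic stationary policies. Put
$$c=-r,\qquad \varepsilon=-\log\beta,\qquad L_t=\sum_{s\ge0}\beta^sc(X_{t+s},\Delta_{t+s}),\qquad L=L_0 .$$
For $0<\gamma<1$, $\mathrm{CVaR}_\gamma(\pi)$ is the average of the quantiles of $L$ of orders in $(\gamma,1)$. A policy minimizing it is *risk-optimal*. The loss of a policy is
$$G_\gamma(\pi)=\mathrm{CVaR}_\gamma(\pi)-\min_{\pi'\in\Pi}\mathrm{CVaR}_\gamma(\pi').$$

**Proposition 1.1** [18] *We have*
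$$\mathrm{CVaR}_\gamma(\pi)=\min_{b\in\mathbb R}\Big\{b+\frac{E_\pi(L-b)^+}{1-\gamma}\Big\},\tag{1}$$
*and the $\gamma$-quantile of $L$ attains the minimum.*

Call a minimizer in (1) an *initial budget* of $\pi$. It is at most $\mathrm{CVaR}_\gamma(\pi)$. For any $b$, define
$$B_0=b,\qquad B_{t+1}=\beta^{-1}\big(B_t-c(X_t,\Delta_t)\big),\qquad\text{so that}\quad B_t=L_t+\beta^{-t}(b-L).\tag{2}$$
Let $V(i,b)=\inf_\pi E^i_\pi(L-b)^+$ and
$$K_aU(i,b)=\beta\sum_jq_{ij}(a)\,U\big(j,\beta^{-1}(b-c(i,a))\big).$$
If $U(i,b)-(-b)^+$ is bounded, then $\beta^tU(X_t,B_t)\to(L-b)^+$ uniformly. Telescoping gives
$$E_\pi(L-b)^+=\sum_i\nu_iU(i,b)+E_\pi\sum_{t\ge0}\beta^t(K_{\Delta_t}U-U)(X_t,B_t).\tag{3}$$

**Proposition 1.2** [3] *We have $V=\min_aK_aV$. Start from a minimizer $b$ of $b+\sum_i\nu_iV(i,b)/(1-\gamma)$ and always choose an action minimizing $K_aV(X_t,B_t)$. The resulting policy is risk-optimal.*

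We call a minimizer of $K_aV(i,b)$ an *optimal action at $(i,b)$*. By (3) with $U=V$, every risk-optimal policy, started from any of its initial budgets, almost surely uses only optimal actions.

**Proposition 1.3** [15, 11] *Let $P$ be an irreducible stochastic matrix with state costs $c_i$, and let $e^{\Lambda(\lambda)}$ be the spectral radius of $(e^{\lambda c_i}P_{ij})$. Then $\Lambda$ is real analytic and $\Lambda'(0)$ is the stationary mean cost. Moreover $\Lambda''>0$ everywhere, unless all cycles of the transition graph have the same mean cost.*

Throughout, $(S,A,q,r)$ is fixed, and $\varepsilon$ is sufficiently small unless stated otherwise. The positive constants $C,\delta$ may change from line to line. They do not depend on $\varepsilon,\nu,\gamma,b$ or $\pi$.

Section 2 treats the exponential rate and the optimal actions. Section 3 treats arbitrary rewards and stochastic dominance, and gives examples.

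## 2 Stationarity and Optimal Actions

Let $f\in\mathbb F$ have a single recurrent class $R$. Choose its mean cost $g$ and a bias vector $h$, so that
$$d(i,a):=c(i,a)-g+\sum_jq_{ij}(a)h_j-h_i\tag{4}$$
vanishes for $a=f(i)$. The model is *regular* if, for some such $f$, we have $d(i,a)>0$ whenever $a\ne f(i)$, and the cycles of $f$ in $R$ do not all have the same mean cost. Thus $f$ is strictly average-optimal and has positive asymptotic variance.

For a regular model, let $T(z)=(e^{zc(i,f(i))}q_{ij}(f(i)))_{i,j}$. For real $\lambda$, let $e^{\Lambda(\lambda)}$ be the spectral radius of its block on $R$. Let $\mathcal J$ be the largest open interval containing $0$ on which the block on $S\setminus R$ has smaller spectral radius. If $R=S$, then $\mathcal J=\mathbb R$.

On $\mathcal J$, the eigenvalue $e^\Lambda$ is simple and has a positive analytic right eigenvector $v$, normalized to equal $1$ at a fixed state of $R$. Define, by continuity at zero,
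$$x(\lambda)=\frac{\Lambda(\lambda)}{\lambda},\qquad \Psi(\lambda)=\int_0^\lambda x(s)\,ds,\qquad I(\lambda)=\Lambda(\lambda)-\Psi(\lambda),\qquad b(\lambda)=\frac{x(\lambda)}\varepsilon,$$
$$D_{ia}(\lambda)=\frac1\lambda\Big(e^{\lambda c(i,a)-\Lambda(\lambda)}\sum_jq_{ij}(a)v_j(\lambda)-v_i(\lambda)\Big).$$
We have $x'(\lambda)=\int_0^1s\Lambda''(s\lambda)ds>0$ and $I'=\lambda x'$. Since $\lambda I'=\lambda\Lambda'-\Lambda$ increases with $|\lambda|$ on each half-line, $I(\pm\infty)=\infty$. Differentiating $Tv=e^\Lambda v$ shows that $v'(0)$ is a bias vector, so $D_{ia}(0)=d(i,a)$.

Let $(\lambda_-,\lambda_+)$ be the largest open subinterval of $\mathcal J$ containing $0$ on which $D_{ia}>0$ for all $i$ and $a\ne f(i)$. Our exponents are
$$I_\pm=I(\lambda_\pm)\in(0,\infty].$$
A regular model is *strongly regular* if $R=S$ and, at each finite endpoint $\lambda_\pm$, some $D_{ia}$ changes sign.

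These conditions are generic. Recall that a model is *weakly communicating* if each recurrent class of each member of $\mathbb F$ can be reached from every state under some policy.

**Lemma 2.1** *Let the model be weakly communicating.*

(i) *For every $r$, some $f$ with a single recurrent class satisfies $d\ge0$. Its $g$ is the least mean cost of any recurrent class of any member of $\mathbb F$.*

(ii) *If no such recurrent class is a single cycle (an absorbing state counts as a cycle), the model is regular for all $r$ outside finitely many hyperplanes.*

(iii) *If, in addition, all members of $\mathbb F$ are irreducible, the model is strongly regular for Lebesgue-almost every $r$.*

**Proof:** Part (i) is classical [17]. Fix a class $R$ of least mean cost $g$, with its actions. Among its extensions to policies with a single recurrent class, choose $f$ minimizing $\sum_jh_j$, with $h$ zero at a fixed state of $R$. If $d(i,a)<0$, switch to $a$ at $i$. A recurrent class containing $i$ would now have mean below $g$, so $R$ is still the only recurrent class and $i$ is transient. Each $h_j$ changes by $d(i,a)$ times the expected number of visits to $i$ from $j$. This contradicts minimality.

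(ii) For fixed $f$ and $a\ne f(i)$, $d(i,a)$ is a linear form in $c$ with coefficient $1$ at $c(i,a)$. A strongly connected graph that is not a single cycle has two simple cycles with different vertex sets. Equality of their mean costs is also a nontrivial linear condition.

(iii) For $\lambda\neq0$, $D_{ia}(\lambda)$ has the sign of $c(i,a)-\phi(\lambda)$, where
$$\phi(\lambda)=\lambda^{-1}\Big(\Lambda(\lambda)+\log v_i(\lambda)-\log\sum_jq_{ij}(a)v_j(\lambda)\Big)$$
depends only on the costs of the actions of $f$. The critical values of $\phi$ form a null set. Fubini's theorem completes the proof. □

From here to the end of this section, the model is regular. Let $L^i$ denote $L$ under $f$ from state $i$. Let $L^{ia}$ denote $L$ when the first action is replaced by $a$. Put $m_i(z)=Ee^{zL^i}$ and $m_{ia}(z)=Ee^{zL^{ia}}$. The vector $m=(m_i)$ satisfies $m(z)=T(z)m(\beta z)$.

**Lemma 2.2** *Let $J\subset\mathcal J$ be a compact interval with $0$ in its interior. Uniformly on a complex neighborhood of $J$,*
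$$e^{-\Psi(z)/\varepsilon}m(z)\to k(z)v(z)\qquad(\varepsilon\to0),\tag{5}$$
*where $k$ is holomorphic, positive on $J$, and $k(0)=1$. For $\lambda\in J$ and all real $\theta$,*
$$|m_i(\lambda+\mathrm i\theta)|+|m_{ia}(\lambda+\mathrm i\theta)|\le C\exp\frac{\Psi(\lambda)-\delta\min(\theta^2,1)}\varepsilon.\tag{6}$$

**Proof:** Extend $\Lambda,\Psi,v$ holomorphically to a thin rectangle around $J$, and put $\widehat T=e^{-\Lambda}T$. If $R$ has period $p$, the spectrum of the block on $R$ is invariant under multiplication by $p$-th roots of unity. For a thin enough rectangle, these roots are therefore simple eigenvalues of $\widehat T(z)$, and the other eigenvalues stay in a disc of radius less than one.

Hence the powers $\widehat T(z)^n$ are uniformly bounded. By Cauchy's estimate, they are uniformly Lipschitz on a smaller rectangle. The norms $\|y\|_z=\sup_{n\ge0}|\widehat T(z)^ny|$ are uniformly equivalent and satisfy
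$$\|\widehat T(z)y\|_z\le\|y\|_z\le(1+C|z-z'|)\|y\|_{z'}.$$
Since $\sum_t|\beta^tz-\beta^{t+1}z|=|z|$, all products $\widehat T(z)\widehat T(\beta z)\cdots\widehat T(\beta^nz)$ are uniformly bounded. Comparing a sum with an integral gives
$$\sum_{t\ge0}\Lambda(\beta^tz)=\Psi(z)/\varepsilon+O(1).\tag{7}$$
Thus the functions $w_\varepsilon=e^{-\Psi/\varepsilon}m$ are uniformly bounded, and form a normal family. They satisfy
$$w_\varepsilon(z)=\big(1+\tfrac12\varepsilon z\Lambda'(z)+O(\varepsilon^2)\big)\widehat T(z)w_\varepsilon(\beta z).\tag{8}$$
Every subsequential limit is consequently of the form $kv$, with $k(0)=1$.

Let $\ell$ be the left eigenvector with $\ell v=1$. Multiply (8) by $\ell(z)$ and compare terms of order $\varepsilon$. This gives $k'=(\Lambda'/2-\ell v')k$. So $k$ is unique and positive on $J$, which proves (5).

Since $\Psi''>0$, (5) gives the bound for $m_i$ in (6) when $|\theta|\le\theta_0$, for some $\theta_0>0$. For $z=\lambda+\mathrm i\theta$ with $|\theta|>\theta_0$, choose $n$ with $\theta_0/2\le\beta^n|\theta|\le\theta_0$. By that bound and (5), $|m_j(\beta^nz)|\le Ce^{-\delta/\varepsilon}m_j(\beta^n\lambda)$. Entrywise, therefore,
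$$|m(z)|\le T(\lambda)\cdots T(\beta^{n-1}\lambda)|m(\beta^nz)|\le Ce^{-\delta/\varepsilon}m(\lambda).$$
The bound for $m_{ia}$ follows from $m_{ia}(z)=e^{zc(i,a)}\sum_jq_{ij}(a)m_j(\beta z)$. □

We record two consequences. For fixed $\mu\in\mathcal J$ and $Z=L^i$ or $L^{ia}$, the exponential Markov inequality gives
$$\begin{aligned}P(Z>b)+E(Z-b)^+&\le Ce^{-I(\mu)/\varepsilon}&&(\mu>0,\ b\ge b(\mu)),\\ E(b-Z)^+&\le Ce^{-I(\mu)/\varepsilon}&&(\mu<0,\ b\le b(\mu)).\end{aligned}\tag{9}$$
Also, by (5), $\sqrt\varepsilon(L^i-g/\varepsilon)$ converges in law to a centered normal variable of variance $x'(0)>0$. In particular,
$$\sup_bP(|L^i-b|\le1)\to0.\tag{10}$$

To measure the effect of one deviation from $f$, put
$$W(i,b)=E(L^i-b)^+,\qquad \Theta_{ia}(b)=P(L^{ia}>b)-P(L^i>b),$$
$$\Gamma_{ia}(b)=K_aW(i,b)-W(i,b)=\int_b^\infty\Theta_{ia}(s)\,ds.$$

**Lemma 2.3** *Let $p_\varepsilon(\lambda)=\sqrt{\varepsilon/(2\pi x'(\lambda))}\,e^{-I(\lambda)/\varepsilon}$. Uniformly on compact subsets of $\mathcal J$,*
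$$\Theta_{ia}(b(\lambda))=p_\varepsilon(\lambda)\big(k(\lambda)D_{ia}(\lambda)+o(1)\big).\tag{11}$$
*Uniformly on compact subsets of $\mathcal J\cap(0,\infty)$,*
$$W(i,b(\lambda))=p_\varepsilon(\lambda)\big(k(\lambda)v_i(\lambda)\lambda^{-2}+o(1)\big).\tag{12}$$

**Proof:** Let $Y$ be independent and uniform on $[0,\varepsilon]$. The functions
$$\Theta^\pm(b)=P(L^{ia}\pm Y>b)-P(L^i\mp Y>b)$$
are continuous and compactly supported, and $\Theta^-\le\Theta_{ia}\le\Theta^+$. Their transforms are
$$N^\pm(z)=\int e^{zb}\Theta^\pm(b)\,db=\frac{m_{ia}(z)Ee^{\pm zY}-m_i(z)Ee^{\mp zY}}z.$$
By (5), $e^{-\Psi/\varepsilon}N^\pm\to kD_{ia}$ uniformly near $J$. The convergence holds at $z=0$ too, by the maximum principle.

Since $|Ee^{\pm zY}|\le C/(\varepsilon|z|)$ for $\operatorname{Re}z\in J$, Fourier inversion applies:
$$\Theta^\pm(b(\lambda))=\frac1{2\pi}\int N^\pm(\lambda+\mathrm i\theta)e^{-(\lambda+\mathrm i\theta)x(\lambda)/\varepsilon}d\theta.$$
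By (6), the range $|\theta|>\theta_0$ contributes at most $C\varepsilon^{-1}e^{-(I(\lambda)+\delta)/\varepsilon}$. On the remaining range,
$$\Psi(\lambda+\mathrm i\theta)-(\lambda+\mathrm i\theta)x(\lambda)=-I(\lambda)-\tfrac12x'(\lambda)\theta^2+O(|\theta|^3).$$
Take $\theta_0$ small and substitute $\theta=s\sqrt\varepsilon$. Dominated convergence gives (11) for both $\Theta^\pm$, uniformly in $\lambda$, and hence for $\Theta_{ia}$.

For $\operatorname{Re}z>0$, the transform of $W(i,\cdot)$ is $m_i(z)/z^2$. The same calculation gives (12). □

**Lemma 2.4** *Fix $0<\mu<\lambda_+$.*

(i) *If $a\ne f(i)$ and $b\le b(\mu)$, then $\Gamma_{ia}(b)\ge\delta\sqrt\varepsilon\,e^{-I(\mu)/\varepsilon}$.*

(ii) *Everywhere, $\Gamma_{ia}\ge-Ce^{-I(\mu)/\varepsilon}$ and $0\le W-V\le C\varepsilon^{-1}e^{-I(\mu)/\varepsilon}$.*

(iii) *For $b\le b(\mu)$, $f(i)$ is the only optimal action at $(i,b)$.*

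**Proof:** Choose $\lambda_-<\mu_0<0<\mu<\mu'<\lambda_+$. By (11), $\Theta_{ia}>0$ on $[b(\mu_0),b(\mu')]$ when $a\neq f(i)$. For $b(\mu_0)\le b\le b(\mu)$, (9) and (11) give
$$\Gamma_{ia}(b)\ge\int_{b(\mu)}^{b(\mu)+1}\Theta_{ia}(s)\,ds-Ce^{-I(\mu')/\varepsilon}\ge\delta\sqrt\varepsilon\,e^{-I(\mu)/\varepsilon}.$$
For $b\le b(\mu_0)$, (9) gives $\Gamma_{ia}(b)=EL^{ia}-EL^i+o(1)$. The difference of means is the derivative at $0$ of $e^{-\Psi/\varepsilon}(m_{ia}-m_i)$, so it tends to $d(i,a)>0$. This proves (i).

The first bound in (ii) follows from (i) and (9). The second follows from (3) with $U=W$. Finally, apply (ii) with $\mu'$. For $a\ne f(i)$ and $b\le b(\mu)$,
$$K_aV\ge W+\Gamma_{ia}-C\varepsilon^{-1}e^{-I(\mu')/\varepsilon}>W\ge V.\qquad\square$$

We can now determine the loss of the stationary policy $f$. We use the convention $\log0=-\infty$.

**Theorem 2.1** *Let the model be regular.*

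(i) *For each $\kappa_0<I_+$ there is $\beta_0<1$ such that, for all $\beta\in[\beta_0,1)$, all $\nu$ and all $\gamma$,*
$$G_\gamma(f)\le\frac{e^{-\kappa_0/\varepsilon}}{1-\gamma}.$$

*Now let the model be strongly regular. Let $\gamma=\gamma_\varepsilon$ be bounded away from $0$, with $-\varepsilon\log(1-\gamma)\to\kappa<\infty$. (A fixed level has $\kappa=0$.)*

(ii) *If $\kappa<I_+$, then*
$$\lim_{\beta\to1}(1-\beta)\log G_\gamma(f)=\kappa-I_+.$$
*Moreover, for $\beta$ near one, $f$ is the unique best stationary policy, randomized ones included.*

(iii) *If $\kappa>I_+$, then $G_\gamma(f)$ is of exact order $1/(1-\beta)$.*

**Proof:** Part (i) follows from (1) and Lemma 2.4(ii).

(ii) Choose $0<\mu<\lambda_+$ with $I(\mu)>\kappa$. By (1) and (9),
$$\mathrm{CVaR}_\gamma(f)\le b(\mu)+1.\tag{13}$$
In view of (i), we need only a lower bound for $G_\gamma(f)$, and only when $\lambda_+<\infty$. Choose $i,a$ and $\lambda_+<\mu_1<\mu_2<\mu_3$, arbitrarily near $\lambda_+$, with $D_{ia}<0$ on $[\mu_1,\mu_3]$. The calculation in Lemma 2.4, with signs reversed, gives
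$$\Gamma_{ia}\le-\delta\sqrt\varepsilon\,e^{-I(\mu_2)/\varepsilon}\quad\text{on }Z=[b(\mu_1),b(\mu_2)].$$

Run $f$, with $B_0=b$ the $\gamma$-quantile of $L$. By (13), $b$ lies below $Z$. By (10), $P_f(L\le b-1)\ge\gamma/2$. On this event, (2) and $|L_t|\le C/\varepsilon$ show that $B_t$ passes the midpoint of $Z$ by a deterministic time $t$ with $\beta^t\ge\delta\varepsilon$. The overshoot at the first passage and the next $|S|$ increments of the budget are bounded, while $Z$ has length of order $1/\varepsilon$. By irreducibility, state $i$ is visited during those steps with conditional probability at least $\delta$.

Thus the first time $\tau$ with $X_\tau=i$ and $B_\tau\in Z$ satisfies $E_f[\beta^\tau;\tau<\infty]\ge\delta\gamma\varepsilon$. Let $\pi$ use $a$ at time $\tau$ and follow $f$ otherwise. By (1) and (3),
$$(1-\gamma)G_\gamma(f)\ge E_f(L-b)^+-E_\pi(L-b)^+\ge\delta\gamma\varepsilon^{3/2}e^{-I(\mu_2)/\varepsilon}.$$
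Letting $\mu_2\downarrow\lambda_+$ proves the limit.

Next suppose that a stationary $\pi\ne f$ has $\mathrm{CVaR}_\gamma(\pi)\le\mathrm{CVaR}_\gamma(f)$. Let $p>0$ be its largest probability of deviating from $f$ in a state, and let $b$ be an initial budget of $\pi$. Take $\mu<\mu'<\mu''<\lambda_+$. By (13), $B_t\le b(\mu')$ for $t\le|S|$. A deviation occurs by time $|S|$ with probability at least $\delta p$, and at any given time with probability at most $p$. By (3) and Lemma 2.4,
$$E_\pi(L-b)^+-E_f(L-b)^+\ge p\big(\delta\sqrt\varepsilon\,e^{-I(\mu')/\varepsilon}-C\varepsilon^{-1}e^{-I(\mu'')/\varepsilon}\big)>0.$$
By (1), this contradicts the choice of $\pi$.

(iii) Choose $\lambda>\lambda_+$ with $I(\lambda)=\kappa$. By (5) and the Gärtner–Ellis theorem [6], $\liminf\varepsilon\log P_f(L>b(\mu))\ge-I(\mu)>-\kappa$ for $0<\mu<\lambda$. Hence the $\gamma$-quantile exceeds $b(\mu)$, and
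$$\liminf\varepsilon\,\mathrm{CVaR}_\gamma(f)\ge x(\lambda).$$

Take $i,a,\mu_1,\mu_2$ as above, with $\mu_2<\lambda$. Let $\pi$ use $a$ in state $i$ whenever $\beta^t\lambda\in[\mu_1,\mu_2]$, and follow $f$ otherwise. Let $T^a$ be $T$ with row $i$ changed to action $a$. On $[\mu_1,\mu_2]$ we have $T^av\le e^\Lambda v$, strictly in row $i$. Since $i$ is reachable from every state,
$$(e^{-\Lambda}T^a)^{|S|}v\le(1-\delta)v\quad\text{on }[\mu_1,\mu_2].$$

Write $E_\pi e^{\lambda L}=\lim_n\nu T_0\cdots T_{n-1}v(\beta^n\lambda)$, where $T_t$ is $T(\beta^t\lambda)$ or $T^a(\beta^t\lambda)$. Bound the product using $v(\beta s)\le(1+C\varepsilon|s|)v(s)$. By continuity, each block of $|S|$ modified times contributes an extra factor at most $1-\delta/2$. The number of these blocks is of order $1/\varepsilon$. So (7) gives $E_\pi e^{\lambda L}\le Ce^{(\Psi(\lambda)-\delta)/\varepsilon}$.

Inserting $y^+\le e^{\lambda y-1}/\lambda$ in (1) yields the entropic bound of [1]:
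$$\mathrm{CVaR}_\gamma(\pi)\le\frac1\lambda\log\frac{E_\pi e^{\lambda L}}{1-\gamma}\le\frac{x(\lambda)-\delta/\lambda+o(1)}\varepsilon.$$
Thus $G_\gamma(f)\ge\delta/\varepsilon$. The upper bound follows from $|L|\le C/\varepsilon$. □

Lemma 2.4(iii) identifies the optimal action below the first critical budget. We now go beyond that budget, under the following assumption.

**(P)** *All $q_{ij}(a)$ are positive, and for each $\varphi\in\mathbb F$ the differences $c(i,\varphi(i))-c(j,\varphi(j))$ generate a dense subgroup of $\mathbb R$.*

Let $\Lambda_\varphi$ be the function of Proposition 1.3 for $\varphi$, and put
$$x^*(\lambda)=\min_{\varphi\in\mathbb F}\frac{\Lambda_\varphi(\lambda)}\lambda\quad(\lambda>0),\qquad \bar c=\max_i\min_ac(i,a).$$
This is the optimal long-run cost for exponential utility [9]. Each $\Lambda_\varphi(\lambda)/\lambda$ increases strictly from the mean cost of $\varphi$ to its largest cost. So $x^*$ is a continuous increasing bijection from $(0,\infty)$ onto $(g,\bar c)$. Let $i^*$ be a state attaining $\bar c$, and let $q_*=\min q_{ij}(a)$.

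Fix $\lambda>0$ at which the minimizer $\varphi$ is unique. Let $v^\varphi$ be its Perron vector at $\lambda$, and write $x^*=x^*(\lambda)$. Define
$$Q_au(i,y)=\sum_jq_{ij}(a)\,u\big(j,y+x^*-c(i,a)\big),\qquad \psi(i,y)=v^\varphi_ie^{-\lambda y}.$$
For some $\delta_1>0$,
$$Q_{\varphi(i)}\psi(i,y)=\psi(i,y),\qquad Q_a\psi(i,y)\ge(1+\delta_1)\psi(i,y)\quad(a\ne\varphi(i)).\tag{14}$$
Indeed, if $Q_a\psi\le\psi$ at $i$, switching to $a$ there would give another policy with spectral radius at most $e^{\Lambda_\varphi(\lambda)}$.

**Lemma 2.5** *Assume (P). Let $u:S\times\mathbb R\to(0,\infty)$ be nonincreasing in $y$ and tend to $0$ as $y\to\infty$. Suppose that $u=\min_aQ_au$ and $u(j,y-1)\le Cu(i,y)$ for all $i,j,y$. Then $u$ is a constant multiple of $\psi$.*

**Proof:** Fix an integer $n\ge\max|x^*-c(i,a)|$. Put $Z_y=S\times[y-n,y]$ and $\rho=u/\psi$. We first prove
$$\inf_{Z_y}\rho\le\rho(i,y')\le\sup_{Z_y}\rho\qquad(y'\ge y).\tag{15}$$
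Let each of $u_1,u_2$ be $u$ or a positive multiple of $\psi$, with $u_1\le u_2$ on $Z_y$. Suppose that the supremum $s$ of $u_1-u_2$ on $S\times[y-n,\infty)$ is positive. On this set $\chi=s-u_1+u_2$ has infimum zero. It is at least $s$ on $Z_y$, and at least $s/2$ to the right of some $y_1$.

For $y'>y$, an action $a$ minimizing $Q_au_2(i,y')$ gives
$$\chi(i,y')\ge Q_a\chi(i,y')\ge q_*\,\chi\big(i^*,y'+x^*-c(i,a)\big).$$
Each step from $i^*$ moves left by at least $\bar c-x^*>0$. Iterating until $Z_y$ is reached bounds $\chi$ away from zero on $S\times[y,y_1]$. This contradiction proves (15).

By the assumed inequality for $u$, the ratio $\sup_{Z_y}\rho/\inf_{Z_y}\rho$ is bounded independently of $y$. Letting $y\to-\infty$ in (15) shows that $0<\inf\rho\le\sup\rho<\infty$.

Call the points $(j,y+x^*-c(i,\varphi(i)))$, $j\in S$, the *successors* of $(i,y)$. By (14), $\rho(i,y)$ is at most a weighted average of $\rho$ over the successors, with weights bounded below by some $p>0$. Equality holds if $\varphi(i)$ minimizes $Q_au(i,y)$. This has two consequences.

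- If $\rho(i,y)\ge\sup\rho-\eta$, then $\rho\ge\sup\rho-\eta/p$ at all successors.
- If $\rho(i,y)\le\inf\rho+\eta$ with $\eta<\delta_1\inf\rho$, then (14) forces $\varphi(i)$ to be the minimizer. Hence $\rho\le\inf\rho+\eta/p$ at all successors.

The numbers $x^*-c(j,\varphi(j))$ take both signs and generate a dense group. Their finite sums are therefore dense in $\mathbb R$, because a closed additive semigroup containing both signs is a group. So, for every $\eta'>0$, iterated successors of $(i,y)$ are $\eta'$-dense in each copy of $[y-n-1,y+1]$ after a number of steps independent of $(i,y)$.

Choose $\eta'$ small and then $\eta$ small, and use the monotonicity of $u$ between these points. We obtain one window $Z_y$ on which $\rho$ is uniformly as near $\sup\rho$ as we wish, and another on which it is uniformly as near $\inf\rho$. Applying (15) to the right of both windows gives $\sup\rho=\inf\rho$. □

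**Theorem 2.2** *Let the model be regular and satisfy (P). Let $E\subset(0,\infty)$ be compact, and suppose that for each $\lambda\in E$ a unique $\varphi_\lambda\in\mathbb F$ minimizes $\Lambda_\varphi(\lambda)$. Then, for all $\beta$ sufficiently near one, all $i\in S$ and all $\lambda\in E$, the only optimal action at $(i,x^*(\lambda)/\varepsilon)$ is $\varphi_\lambda(i)$.*

**Proof:** Otherwise there are $\varepsilon_n\to0$ and $\lambda_n\to\lambda\in E$ for which the assertion fails at $b_n=x^*(\lambda_n)/\varepsilon_n$. For large $n$, $\varphi_{\lambda_n}=\varphi_\lambda$. We show that a normalized limit of $V$ near $b_n$ satisfies Lemma 2.5.

Under every policy, the process stays at $i^*$ at times $1,\dots,N$ with probability at least $q_*^N$. Since $\bar c>x^*$, this event implies $L\ge b_n+1$ when $n$, and then $N$, is large. Hence we may define
$$u_n(i,y)=V(i,b_n+y)/V(i^*,b_n).$$
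Uniformly for bounded $y$,
$$\beta^{-1}(b_n+y-c(i,a))=b_n+y+x^*-c(i,a)+o(1).\tag{16}$$

Iterate $V=\min_aK_aV$ and keep only the state sequence $i,i^*,\dots,i^*,j$. By (16), a fixed number of visits to $i^*$ lowers the budget by at least one, whatever the actions. As $V$ is nonincreasing in the budget,
$$u_n(j,y-1)\le Cu_n(i,y)$$
on any bounded set of $y$ for large $n$, with $C$ independent of the set. So the $u_n$ are locally bounded above and away from zero.

By Helly's theorem, a subsequence converges at continuity points to a positive, nonincreasing, right-continuous function $u$, with $u(j,y-1)\le Cu(i,y)$. By (16), $u=\min_aQ_au$ outside a countable set. By right-continuity, this holds everywhere.

It remains to show that $u$ decays. Choose $0<\mu<\lambda_+$ with $x(\mu)<x^*$. Choose $C_0$ so that one step from a budget at least $b(\mu)$ leaves a budget at least $b(\mu)-C_0$. Use (12), the identity $I'=\lambda x'$, and Lemma 2.4(ii) with a parameter larger than $\mu$. They give
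$$V(i,b-1)/V(i,b)\to e^\mu\quad\text{uniformly for }b\in[b(\mu)-C_0,b(\mu)].$$
Let $s$ be the supremum of $e^{\mu/2}V(i,b)-V(i,b-1)$ over all $i$ and $b\ge b(\mu)-C_0$. It is finite, and the expression is negative on the interval just considered. For $b\ge b(\mu)$, use an optimal action at $(i,b-1)$ in both terms. The two next budgets differ by $1/\beta\ge1$, so the expression is at most $\beta s$.

Thus $s\le\max(0,\beta s)$, and $s\le0$. It follows that $u(i,y)\le e^{-\mu/2}u(i,y-1)$.

By Lemma 2.5, $u=\alpha\psi$ with $\alpha>0$. This limit is continuous, so the convergence is locally uniform. Therefore
$$K_aV(i,b_n)/V(i^*,b_n)\to\alpha\,Q_a\psi(i,0).$$
By (14), $\varphi_\lambda(i)$ is the only minimizer for large $n$, a contradiction. □

**Corollary 2.1** *Let $|S|\ge3$ and let all $q_{ij}(a)$ be positive. For almost every $r$ there are numbers $-\infty=x_0<x_1<\dots<x_N=\bar c$ and policies $f_1=f,f_2,\dots,f_N\in\mathbb F$ with the following property. For each $\eta>0$ there is $\beta_0<1$ such that, for all $\beta\in[\beta_0,1)$, all $\gamma$ and all $\nu$, every risk-optimal policy, started from any of its initial budgets, almost surely satisfies*
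$$\Delta_t=f_l(X_t)\quad\text{whenever}\quad x_{l-1}+\eta\le\varepsilon B_t\le x_l-\eta.$$
*When $\varepsilon B_t\ge\bar c+\eta$, any action of least immediate cost is optimal.*

**Proof:** For almost every $r$, the model is regular, (P) holds, and the members of $\mathbb F$ have distinct mean costs. The $\Lambda_\varphi$ are then distinct analytic functions. They are definable in the real exponential field, in which every definable subset of $\mathbb R$ is a finite union of points and intervals [20]. So any two of them meet only finitely often.

Let $x_1,\dots,x_{N-1}$ be the values of $x^*$ at the parameters with more than one minimizer. Let the $f_l$ be the minimizers on the intervals between these parameters. The first is $f$, which has the least mean cost. Now apply Theorem 2.2, and Lemma 2.4(iii) with a small $\mu$. For the last assertion, always choosing a least-cost action ensures $L_t\le\bar c/(1-\beta)\le B_t$. □

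## 3 Further Results

We first drop all restrictions on the rewards. The policy used is Mandl's choice [13], which has least variance among the average-optimal policies. The proof is a Lindeberg-type comparison with a normal law.

**Theorem 3.1** *In every weakly communicating model there are $f\in\mathbb F$ and $C<\infty$ such that $G_\gamma(f)\le C/(1-\gamma)$ for all $\beta,\gamma\in(0,1)$ and all $\nu$.*

**Proof:** The case $\beta\le1/2$ is trivial. Take $g,h$ and $d\ge0$ from Lemma 2.1(i), and put
$$\xi_{iaj}=c(i,a)-g+h_j-h_i,\qquad s(i,a)=\sum_jq_{ij}(a)\xi_{iaj}^2.$$
Among recurrent classes, with their actions, on which $d=0$, choose one with the least stationary mean $\sigma^2$ of $s$. Extend it to $f\in\mathbb F$ with no other recurrent class.

For a large constant $N$, this class minimizes the mean of $s+Nd$ among all recurrent classes. Lemma 2.1(i), applied to that cost, gives a vector $\bar h$ with
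$$\bar d(i,a):=s(i,a)+Nd(i,a)-\sigma^2+\sum_jq_{ij}(a)\bar h_j-\bar h_i\ge0.$$
Both $d$ and $\bar d$ vanish on the recurrent state-action pairs of $f$, since their stationary means are zero.

We construct $U$, admissible in (3), such that $K_aU-U$ lies between $-C\varepsilon$ and $C$, and is $O(\varepsilon)$ on those pairs. The expected time that $f$ spends in transient states is finite. So (3) will give $E_f(L-b)^+\le E_\pi(L-b)^++C$ for all $\pi$ and $b$, and (1) will give the theorem.

Put $y=b-g/(1-\beta)-h_i$. After a transition $(i,a,j)$, its new value $y'$ satisfies $\beta y'=y-\xi_{iaj}+(1-\beta)h_j$. Note that $\sum_jq_{ij}(a)\xi_{iaj}=d(i,a)$.

If $\sigma=0$, take $U=(-y)^+$. Jensen's inequality gives the lower bound, and $\xi=0$ on recurrent transitions.

If $\sigma>0$, let $Z$ be standard normal and $\zeta^2=\sigma^2/(1-\beta^2)$. Put
$$u(y)=E(\zeta Z-y)^+,\qquad \tilde u(y)=E(\beta\zeta Z-y)^+,\qquad U(i,b)=u(y)+\tfrac12\bar h_iu''(y).$$
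Then $\beta u(y')=\tilde u(\beta y')$ and $u(y)=E\tilde u(y-\sigma Z)$. Also $-1\le\tilde u'\le0$, $0\le\tilde u''\le C\sqrt\varepsilon$ and $|\tilde u'''|\le C\varepsilon$. Taylor's formula gives, uniformly in $y$,
$$\begin{aligned}K_aU-U&=-d\,\tilde u'(y)+\tfrac12(\bar d-Nd)\,\tilde u''(y)+O(\varepsilon)\\&=-d\,\tilde u'(y+N/2)+\tfrac12\bar d\,\tilde u''(y)+O(\varepsilon).\end{aligned}$$
The two main terms in the last line are nonnegative and bounded, and vanish on the recurrent pairs. □

The next result concerns the whole attainable set of distribution functions $F_\pi(b)=P_\pi(L\le b)$ studied in [21]. It therefore also applies to the threshold probability criterion [19].

**Theorem 3.2** *In a regular model,*
$$\limsup_{\beta\to1}\,(1-\beta)\log\sup_{\pi\in\Pi,\ b\in\mathbb R}\big(F_\pi(b)-F_f(b)\big)\le-\min(I_-,I_+).$$
*In a strongly regular model, the limit exists and equality holds.*

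**Proof:** First, $L^i$ has no atoms. By (10), all atoms of all the $L^j$ have mass at most $1/2$. So the conditional probability of $\{L^i=b\}$, given any finite history, is at most $1/2$. By Lévy's zero-one law, this event is null.

Fix $\lambda_-<\mu_-<0<\mu_+<\lambda_+$, a policy $\pi$ and $B_0=b$. Let $\tau$ be the first time that $B_t\notin[b(\mu_-),b(\mu_+)]$. Put $\bar F(i,b)=P(L^i>b)$. The conditional expected increment of $\bar F(X_t,B_t)$ is $\Theta_{X_t\Delta_t}(B_t)$. It is zero for the action of $f$. Before $\tau$, by (11), it is bounded below for all other actions by a positive number depending on $\varepsilon$.

The stopped process is thus a bounded submartingale, and almost surely there are finitely many deviations from $f$ before $\tau$. On $\{\tau=\infty\}$, (2) gives $L_n=B_n$ for all $n$. Since the $L^j$ have no atoms, it has probability zero that $f$ is followed from time $n$ on and $L_n=B_n$. Hence $\tau<\infty$ almost surely, and
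$$P_f(L>b)\le E_\pi\bar F(X_\tau,B_\tau).\tag{17}$$

At an upper exit, $\bar F(X_\tau,B_\tau)\le Ce^{-I(\mu_+)/\varepsilon}$ by (9). For a lower exit, note that $D_{ia}\ge0$ on $[\mu_-,0]$ means
$$e^{sc(i,a)}\sum_jq_{ij}(a)v_j(s)\le e^{\Lambda(s)}v_i(s)\qquad(\mu_-\le s\le0)$$
for every action. Iterate this along $s=\beta^t\mu_-$, using $v(\beta s)\le(1+C\varepsilon|s|)v(s)$ and (7). It follows that $Ee^{\mu_-L}\le Ce^{\Psi(\mu_-)/\varepsilon}$ under every policy and from every state. So, after a lower exit, the conditional probability of $L\le b$ is at most $Ce^{-I(\mu_-)/\varepsilon}$. Now (17) gives
$$F_\pi(b)-F_f(b)\le Ce^{-I(\mu_-)/\varepsilon}+Ce^{-I(\mu_+)/\varepsilon},$$
which proves the upper bound.

For the lower bound, take either finite endpoint $\lambda_\pm$. Choose an interval $[\mu_1,\mu_2]$ just beyond it on which some $D_{ia}<0$. Let $b$ be the median of $L$ under $f$, so that $\varepsilon b\to g$. By (2) and (10), each of the events $B_t\to+\infty$ and $B_t\to-\infty$ has probability at least $1/3$.

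As in the proof of Theorem 2.1(ii), with probability at least $\delta$ the process visits $i$ while its budget is in $[b(\mu_1),b(\mu_2)]$. Use $a$ at the first such visit only. By (11), this increases the distribution function at $b$ by at least $\delta\sqrt\varepsilon\exp\{-\max(I(\mu_1),I(\mu_2))/\varepsilon\}$. Let the interval shrink to the endpoint. □

**Example 3.1** Let $S=\{0,1\}$. In state $i$, one action costs $i$ and draws the next state uniformly. The other costs $i+2/3$ and leads to state $0$. The model is strongly regular, and $f$ always takes the first action. Here $\Lambda(\lambda)=\log((1+e^\lambda)/2)$, and $\lambda_+$ solves $\Lambda(\lambda)=2\lambda/3$. Thus $\lambda_+=3\log((1+\sqrt5)/2)$ and $I_+\approx0.1155$.

**Example 3.2** The bound in Theorem 3.1 cannot be replaced by $o(1)$. Let the initial state cost $0$ or $2$ with equal probability. At a common decision state, one then chooses between a sure cost $2$ and a fair lottery costing $0$ or $3$ at the next step. Afterwards the process is absorbed at zero cost. For $\gamma=1/4$ and $\beta\to1$, both stationary choices have CVaR tending to $10/3$. Choosing the lottery exactly when the initial cost was $2$ gives the limit $3$.

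**Example 3.3** Weak communication cannot be dropped from Theorem 3.1. Start with equal probability in an absorbing state of cost $1$ or in a state of cost $2$. In the latter, one may stay, or leave for one of two equally likely absorbing states of costs $0$ and $3$. For $\gamma=1/2$, both stationary choices have $(1-\beta)\mathrm{CVaR}_\gamma\to2$. Leaving when $\beta^t$ first falls below $1/2$ gives the limit $7/4$.

## 4 Concluding Remarks

For positive transition probabilities, at least three states, almost every reward and $\beta$ near one, the deterministic optimal policy of [21] now has an explicit description. Outside thin budget windows, it follows the risk-neutral policy when $\varepsilon B_t\le g$. When $g<\varepsilon B_t<\bar c$, it follows the optimal exponential utility policy whose parameter solves $x^*(\lambda)=\varepsilon B_t$. At a fixed level, all of this adaptation gains only an exponentially small amount.

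The existence theorem of [21] needs no ergodicity, whereas Examples 3.2 and 3.3 show that the sharper conclusions need some hypotheses. We have not determined the optimal actions inside the windows around $x_1,\dots,x_N$, nor given numerical bounds for $\beta_0$.
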